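# A short proof of the correctness of the reconstruction algorithm for the essential graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network structure can be represented by a graph, the *essential graph*, or by an integer vector, the *standard imset*. Studený and Vomlel gave an algorithm that computes the former from the latter. We give a short proof that it is correct for every standard imset and for all the choices it allows. The proof works with acyclic directed graphs, and its only external ingredient is the Verma–Pearl criterion for their equivalence. It also shows that one of the two tests in the reduction step can be omitted when the input is a standard imset.

*Keywords:* Bayesian network structure; essential graph; standard imset; covered arrow

## 1. Introduction

In learning Bayesian network structures it is convenient to have a single representative for each equivalence class of acyclic directed graphs. The *essential graph* [1] is a graphical representative: it records which arrows are common to the whole class. The *standard imset* [8] is an algebraic one, and it turns score equivalent decomposable quality criteria into affine functions.

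The main result of Studený and Vomlel [9, Theorem 1] is that a certain recursive algorithm converts the standard imset into the essential graph. Their proof, the only one we know of, expresses the imset through the cliques, separators and parent sets of the components of the essential graph. It relies on two characterizations of essential graphs, one from [1] and one from [7,6], on a formula for the imset of a chain graph and its invariance under equivalence, and on the theory of decomposable graphs. Hemmecke, Lindner and Studený [3] later found a simpler reconstruction by way of the *characteristic imset*. Theirs is a different procedure, justified by the completeness of Meek's orientation rules [5], and their argument does not address the algorithm of [9].

The aim of this paper is to prove the theorem of [9] without any of these tools. We take an arbitrary acyclic directed graph and partition its nodes into as few *blocks* as possible, a block being a set over which the sum defining the imset telescopes. Minimality leaves no further cancellation, so each step of the algorithm is seen to remove a block. When the block is put back, the new edges are determined directly from the definition of the essential graph. The one structural fact about essential graphs needed for this is carried along in the same induction.

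Section 2 fixes the terminology. Blocks are introduced in Section 3 and related to the imset in Section 4. Section 5 contains the lemmas on removing and restoring a block, and Section 6 the algorithm and the theorem. Two proofs are placed in the Appendix.

## 2. Basic concepts

### 2.1. Graphical notions

A *graph over* $N$ has a finite non-empty set of nodes $N$. Two distinct nodes are joined by at most one edge, either a *line* $a - b$ or an *arrow* $a\to b$; joined nodes are *adjacent*. We write $pa_G(b)=\{a;\ a\to b \text{ in } G\}$ and $pa_G(X)=\bigcup_{b\in X}pa_G(b)$. The subgraph induced by $M$ is denoted by $G_M$.

A set is *complete* if every two of its nodes are joined by a line. A *component* is a maximal set connected by lines, and it is *terminal* if no arrow starts in it. A *semi-directed cycle* is a cycle which has at least one arrow and traverses all its arrows forwards. A *chain graph* is a graph without such cycles. Its induced subgraphs are chain graphs, and by following arrows from component to component one always reaches a terminal component.

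An *acyclic directed graph* (DAG) has no lines and no directed cycles. Its nodes have a *topological order*, in which every node comes after its parents. An *immorality* is a configuration $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent.

### 2.2. Equivalence and essential graphs

Verma and Pearl [10] proved that two DAGs over $N$ define the same conditional independence restrictions iff they have the same adjacencies and the same immoralities. Such DAGs $D,E$ are called *equivalent*, written $D\sim E$. We only use the graphical condition.

The *essential graph* $D^*$ has the same adjacencies as $D$. It has the arrow $a\to b$ if every $E\sim D$ has this arrow, and its other edges are lines. In particular, both arrows of an immorality of $D$ are arrows of $D^*$.

### 2.3. Standard imsets

An *imset over* $N$ is an integer-valued function on the subsets of $N$. The imset $\delta_A$ is $1$ at $A$ and $0$ elsewhere. The *standard imset* of a DAG $D$ over $N$ is

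$$u_D=\delta_N-\delta_\emptyset+\sum_{a\in N}\{\delta_{pa_D(a)}-\delta_{\{a\}\cup pa_D(a)}\}. \tag{1}$$

In formulas, an imset over $M\subseteq N$ is extended by zero to the other subsets of $N$. For an imset $u$ over $N$ with $u(N)\ne0$ we put

$$\mathscr T_u=\{S;\ u(S)<0\},\qquad \mathscr L_u=\{S;\ u(S)>0,\ \emptyset\ne S\ne N\},\qquad W_u=\bigcup\mathscr L_u .$$

## 3. Graphical characteristics: blocks

A non-empty set $B$ is a *block* of a DAG $D$, with *base* $P\subseteq N\setminus B$, if its nodes can be listed as $b_1,\dots,b_k$ so that

$$pa_D(b_i)=P\cup\{b_1,\dots,b_{i-1}\}\qquad\text{for } i=1,\dots,k .$$

Every singleton is a block. If the list is cut into two non-empty parts $X$ and $B\setminus X$, these are blocks with bases $P$ and $P\cup X$. To *reorder* $B$ means to redirect the arrows within $B$ according to another linear order, keeping all other arrows.

The arrows $b_i\to b_{i+1}$ are *covered* in the sense of Chickering, and part (c) below is essentially an iterated form of his lemma on reversing a covered arrow [2, Lemma 1].

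**Lemma 3.1.** *Let $B$ be a block of a DAG $D$ with base $P$.*

*(a) The nodes of $B$ contribute $\delta_P-\delta_{P\cup B}$ to the sum in (1).*

*(b) If $B'$ is a block with base $P\cup B$, then $B\cup B'$ is a block with base $P$.*

*(c) Any reordering of $B$ gives a DAG $E\sim D$ with $u_E=u_D$. In particular, $B$ is complete in $D^*$.*

**Proof.** The sum in (a) telescopes, and (b) follows by concatenating the two lists.

For (c), a directed cycle in $E$ would have nodes both inside and outside $B$. Each of its maximal sections within $B$ is entered from a node of $P$, which is a parent of the last node of that section. Taking these shortcuts gives a closed directed walk in $D$, which is impossible. So $E$ is a DAG.

A node of $B$ is adjacent to all other nodes of $P\cup B$. Hence no arrow within $B$ belongs to an immorality, in $D$ or in $E$, and $E\sim D$. Finally, $B$ is a block of $E$ with base $P$, so (a) gives $u_E=u_D$. □

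A block $R$ is *terminal* if no arrow leads from $R$ to $M=N\setminus R$. The nodes of $M$ then have the same parents in $D_M$ as in $D$. If $M\neq\emptyset$ and $L$ is the base of $R$, Lemma 3.1(a) therefore gives

$$u_{D_M}=u_D-\delta_N+\delta_M+\delta_{L\cup R}-\delta_L. \tag{2}$$

## 4. Algebraic characteristics: a formula without cancellation

The next lemma plays the role of Lemma 5.2 in [9]. There, cancellation is excluded with the help of the theorem that components of an essential graph cannot be "legally merged" [7,6]. We borrow the idea of merging but apply it to blocks, where it suffices to take a smallest partition.

**Lemma 4.1.** *Let $D$ be a DAG over $N$. Partition $N$ into the least possible number of blocks $B_1,\dots,B_m$, with bases $P_i$, and put $T_i=P_i\cup B_i$. Then $P_i\ne T_j$ for all $i,j$. The blocks can be numbered so that $P_i\subseteq B_1\cup\dots\cup B_{i-1}$ for all $i$, and then*

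$$u_D=\delta_N+\sum_{i=2}^m\delta_{P_i}-\sum_{i=1}^m\delta_{T_i}. \tag{3}$$

**Proof.** If $P_i=T_j$, then $i\ne j$ and $B_j\cup B_i$ is a block by Lemma 3.1(b), contrary to minimality. Number the blocks according to the positions of their first nodes in a topological order of $D$. A node of $P_i$ precedes all of $B_i$, so it lies in an earlier block. In particular $P_1=\emptyset$, and (3) follows from Lemma 3.1(a). □

## 5. Theoretical basis for the reconstruction

The first lemma says how a terminal block is recognized from the imset.

**Lemma 5.1.** *Let $D$ be a DAG over $N$ and $u=u_D$.*

*(a) If $u=0$, then $N$ is a block of $D$.*

*(b) If $u\neq0$ and $u(N)=0$, then among the sets with non-zero value there is a largest one, $M$. It satisfies $\emptyset\ne M\ne N$, and $N\setminus M$ is a terminal block of $D$ with base $M$.*

*(c) If $u(N)\ne0$, then some $T\in\mathscr T_u$ satisfies*

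$$T\setminus W_u\ne\emptyset\qquad\text{and}\qquad T\cap W_u\in\mathscr L_u\cup\{\emptyset\}. \tag{4}$$

*Moreover, for every $T\in\mathscr T_u$ with $R=T\setminus W_u\ne\emptyset$ we have $R\neq N$, and $R$ is a terminal block with base $T\setminus R$ in some $D'\sim D$ with $u_{D'}=u$.*

**Proof.** We use Lemma 4.1. The block $B_m$ meets no $P_i$ and no $T_i$ with $i<m$, so none of these sets equals $N$. The following three cases are exhaustive, and they turn out to be the cases (a), (b) and (c).

*Case $m=1$.* Then $N$ is a block and $u=0$.

*Case $m\geqslant2$, $T_m=N$.* The terms $\delta_N$ and $-\delta_{T_m}$ in (3) cancel. All remaining terms belong to subsets of $P_m=N\setminus B_m\neq\emptyset$, and $u(P_m)>0$ because $P_m$ differs from every $T_j$. Thus $u\ne0$, $u(N)=0$ and $M=P_m$. The block $B_m$ is terminal since it meets no base.

*Case $m\geqslant 2$, $T_m\ne N$.* Nothing cancels in (3), so $u(N)=1$ and

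$$\mathscr T_u=\{T_1,\dots,T_m\},\qquad \mathscr L_u\cup\{\emptyset\}=\{P_1,\dots,P_m\},\qquad W_u=P_1\cup\dots\cup P_m .$$

Hence $T_m\setminus W_u=B_m$ and $T_m\cap W_u=P_m$, so $T_m$ satisfies (4).

Now let $T=T_i$ be any set in $\mathscr T_u$ with $R=T\setminus W_u\ne\emptyset$. Since $P_i\subseteq W_u$, we have $R\subseteq B_i\neq N$. Obtain $D'$ by reordering $B_i$ so that $R$ comes last. Then $R$ is a block with base $T\setminus R$ and sends no arrow to $B_i\setminus R$. It sends no arrow to another $B_j$ because it misses $P_j$. □

To put the block back we use the following property of a DAG $D$, which depends only on its equivalence class.

> $(*)$ Every non-empty complete set $X$ of $D^*$ is a block of some $E\sim D$, with a base that equals $pa_{D^*}(x)$ for every $x\in X$.

In substance it is known that every DAG has this property; compare [1], Lemma 3.1 in [4], and the orderings that start with a clique in [11]. We do not assume it, because it comes out of the induction.

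**Lemma 5.2.** *Let $R\ne N$ be a terminal block, with base $L$, of a DAG $D$ over $N$. Put $M=N\setminus R$, $G=(D_M)^*$ and $H=D^*$, and assume that $D_M$ satisfies $(*)$. Then $G$ is a chain graph.*

*If $L\ne\emptyset$, choose any terminal component $X$ of $G_L$, and put $Z=X$ provided that*

$$X\text{ is complete}\qquad\text{and}\qquad pa_G(X)=L\setminus X. \tag{5}$$

*In all other cases put $Z=\emptyset$. Then $H$ is obtained from $G$ by adding the nodes of $R$ and the edges*

$$y\to r\quad(y\in L\setminus Z,\ r\in R),\qquad\quad x-r\quad(x\in Z\cup R,\ r\in R,\ x\ne r). \tag{6}$$

*Moreover, $D$ satisfies $(*)$.*

The proof is given in Section A.1.

## 6. Reconstruction algorithm

### 6.1. Basic subroutines

The algorithm has three subroutines (Tables 4–6 of [9]), which we restate in the present notation.

**Adapt**$(u\text{ over }N\mid M,\ w\text{ over }M)$

1. Choose an inclusion-maximal set $M$ with $u(M)\ne0$.
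2. Let $w$ be the restriction of $u$ to the subsets of $M$.

**Reduce**$(u\text{ over }N\mid T,\ M,\ w\text{ over }M)$

1. Choose any $T\in\mathscr T_u$ satisfying (4).
2. Put $R=T\setminus W_u$ and $M=N\setminus R$.
3. Let $w$ be the restriction of $u-\delta_N+\delta_M+\delta_T-\delta_{T\setminus R}$ to the subsets of $M$.

**Extend**$(G\text{ over }M,\ T\mid H\text{ over }M\cup T)$

1. Put $L=T\cap M$, $R=T\setminus M$ and $Z=\emptyset$.
2. If $L\ne\emptyset$, choose any terminal component $X$ of $G_L$, and if it satisfies (5), put $Z=X$.
3. Obtain $H$ from $G$ by adding the nodes of $R$ and the edges (6).

### 6.2. Recursive formulation

The main procedure (Table 7 of [9]) is as follows.

**Reconstruct**$(u\text{ over }N\mid H\text{ over }N)$

1. If $u=0$, return the complete undirected graph over $N$.
2. If $u(N)=0$, call **Adapt** to get $M,w$ and put $T=N$. Otherwise call **Reduce** to get $T,M,w$.
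3. Call **Reconstruct** on $w$ over $M$ to get $G$.
4. Call **Extend** on $G$ and $T$, and return its output $H$.

**Theorem 1.** *Let $u$ be a standard imset over $N$, and let $D$ be any DAG over $N$ with $u_D=u$. Whatever choices are made in the subroutines, every step of* **Reconstruct** *on $u$ can be carried out, and the algorithm terminates with the essential graph $D^*$. This remains true if* **Reduce** *requires only the first condition in (4).*

The proof is given in Section A.2. Apart from its last sentence, this is Theorem 1 of [9]. The two-stage version in Section 7.3 of [9] makes the same subroutine calls, so it is covered as well.

**Example 1.** Let $D$ over $N=\{a,b,c,d,e\}$ have the arrows $a\to b$, $a\to c$, $b\to c$, $b\to d$ and $c\to e$. The smallest partition into blocks is $\{a,b,c\},\{d\},\{e\}$, and (3) reads

$$u=\delta_N+\delta_{\{b\}}+\delta_{\{c\}}-\delta_{\{a,b,c\}}-\delta_{\{b,d\}}-\delta_{\{c,e\}} .$$

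Here $W_u=\{b,c\}$. The sets $\{b,d\}$ and $\{c,e\}$ satisfy (4), while $T=\{a,b,c\}$ satisfies only its first condition. This $T$ can still be used, since the order $b,c,a$ makes $R=\{a\}$ a terminal block. The recursive call returns $d-b-c-e$. Then **Extend** finds $Z=\{b,c\}$ and adds the lines $a-b$ and $a-c$.

## 7. Conclusions

The correctness of the algorithm rests on two elementary operations, merging blocks and reordering a block. Merging explains the form of the standard imset, and reordering produces the lines of the essential graph. We have not revisited the procedure of [9] for testing whether an arbitrary imset is standard, nor the complexity bounds given there.

## Appendix A

### A.1. Proof of Lemma 5.2

**I.** *$G$ is a chain graph.* By $(*)$ for $D_M$, nodes joined by a line in $G$ have the same parents in $G$. So $a\to b-c$ implies $a\to c$. A semi-directed cycle in $G$ could thus be shortened to a closed directed walk in $G$, hence in $D_M$, which is impossible. In particular, $G_L$ has a terminal component if $L\neq\emptyset$.

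**II.** *$H_M=G$.* If $D'\sim D$, then clearly $D'_M\sim D_M$. Conversely, given $E\sim D_M$, let $E^+$ be obtained from $D$ by replacing $D_M$ with $E$. No arrow leads from $R$ to $M$, so $E^+$ is a DAG. Its immoralities with the middle node in $M$ are those of $E$, and those with the middle node in $R$ are the same as in $D$. Hence $E^+\sim D$. The graphs equivalent to $D_M$ are therefore exactly the restrictions to $M$ of those equivalent to $D$, which proves the claim.

**III.** *$Z\cup R$ is a block with base $L\setminus Z$ in a DAG equivalent to $D$.* If $Z=\emptyset$, take $D$ itself. Otherwise (5) and $(*)$ give $E\sim D_M$ in which $Z$ is a block with base $L\setminus Z$. Apply Lemma 3.1(b) to the blocks $Z$ and $R$ of $E^+$.

By Lemma 3.1(c), $Z\cup R$ is complete in $H$. Thus $H$ has the lines in (6).

**IV.** *$H$ has the arrows in (6).* These are all the remaining edges meeting $R$, and they are arrows of $D$. So assume that $r\to y$ in some $D'\sim D$, where $r\in R$ and $y\in L$. We must show that $y\in Z$.

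Put $Y=\{z\in L;\ r\to z\text{ in }D'\}$. The nodes of $M$ adjacent to $r$ are exactly those of $L$. Hence the following hold for every $z\in Y$.

- Every other $x\in L$ is adjacent to $z$. Otherwise $x\to r\leftarrow z$ would be an immorality of $D$ but not of $D'$.
- Every $x\in L\setminus Y$ is a parent of $z$ in $D'$. Indeed, $x$ is adjacent to $z$, and $x\to r\to z$ in the acyclic graph $D'$.
- Every parent $x\in M$ of $z$ in $D'$ lies in $L$. Otherwise $x\to z\leftarrow r$ would be an immorality of $D'$ but not of $D$.

Thus $Y$, listed in a topological order of $D'$, is a block of $D'_M$ with base $L\setminus Y$. Reordering it so that $y$ comes last, we get $E\sim D_M$ with

$$pa_E(y)=L\setminus\{y\}.$$

In particular, $pa_G(y)\subseteq L$. Put $K=L\setminus pa_G(y)$, so that $y\in K$. For $x\in K\setminus\{y\}$ the arrow $x\to y$ is in $E$ but not in $G$, so $x-y$ in $G$. By Step I,

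$$pa_G(x)=L\setminus K\qquad\text{for every }x\in K. \tag{7}$$

Two non-adjacent nodes of $K$ would form an immorality with the middle node $y$ in $E$, and so would belong to $pa_G(y)$. Hence the nodes of $K$ are pairwise adjacent, and by (7) they are joined by lines in $G$. Also by (7), every node of $L\setminus K$ sends an arrow to every node of $K$. So $K$ is the only terminal component of $G_L$, and it satisfies (5). Therefore $Z=K$, and $y\in Z$.

**V.** *$D$ satisfies $(*)$.* Let $C\neq\emptyset$ be complete in $H$. If $C\subseteq M$, take the graph $E$ given for $C$ by $(*)$ for $D_M$. Then $E^+$ has the required property, because nodes of $M$ gain no parents in passing from $E$ to $E^+$ or from $G$ to $H$.

If $C$ meets $R$, then $C\subseteq Z\cup R$ by (6). By (5), (6) and Step I, every node of $Z\cup R$ has the parent set $L\setminus Z$ in $H$. Reorder the block from Step III so that $C$ comes first. This makes $C$ a block with base $L\setminus Z$, as required. □

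### A.2. Proof of Theorem 1

We prove the theorem together with the claim that $D$ satisfies $(*)$, by induction on $|N|$.

Let $u=0$; this includes the case $|N|=1$. By Lemma 5.1(a), $N$ is a block with empty base. By Lemma 3.1(c), $D^*$ is the complete undirected graph, which is what the algorithm returns. Reordering $N$ so that a given set comes first proves $(*)$.

Let $u\ne0$ and $u(N)=0$. By Lemma 5.1(b), **Adapt** has only one choice of $M$, and $N\setminus M$ is a terminal block of $D$ with base $M$. Formula (2) with $L=M$ gives $w=u_{D_M}$.

Let $u(N)\ne0$. By Lemma 5.1(c), **Reduce** can choose a set $T$. For any choice, whether or not the second condition in (4) is imposed, replace $D$ by the graph $D'$ from that lemma. This changes neither $u$, nor $D^*$, nor the validity of $(*)$. Formula (2) with $L=T\setminus R$ gives $w=u_{D_M}$.

In both of the last two cases $\emptyset\ne M\ne N$, and $T\setminus M=N\setminus M$ is a terminal block of $D$ with base $T\cap M$. By the induction hypothesis, the recursive call returns $(D_M)^*$, and $D_M$ satisfies $(*)$. By Lemma 5.2, **Extend** can be carried out and returns $D^*$, and $D$ satisfies $(*)$. □
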